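\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\dom}{\mathop{\rm dom}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Acceleration of the Proximal Diagonal Newton Method and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yagishita and Nakayama proved that the proximal diagonal Newton method solves a strongly convex composite problem to relative accuracy $\varepsilon$ in $\mathcal{O}(\kappa\log(1/\varepsilon))$ iterations. Here $\kappa=\tau/\sigma$, and $\sigma\le1\le\tau$ compare the curvature along lines through a point with the diagonal of the Hessian at that point. Under the same assumptions and with the same operations, we obtain the complexity $\mathcal{O}(\min\{\kappa^{4/5},\tau/\sqrt{\sigma},\sqrt{\tau}/\sigma\}\log(1/\varepsilon))$. The method needs no problem constants, and the bound does not depend on the dimension. The main step is to show that the diagonal of the Hessian at one point, multiplied by $5\tau^2$, dominates the full Hessian at every point. For $\sigma\le\tau^{-7}$, we also prove that the bound is optimal up to a factor $\log\tau$ among methods that combine diagonally scaled gradients. In particular, such methods cannot attain the usual accelerated complexity $\mathcal{O}(\sqrt{\kappa}\log(1/\varepsilon))$ on this class.
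\end{abstract}

\section{Introduction}\label{sec:intro}
We study the composite problem
\begin{align}\label{problem}
\underset{x\in\R^n}{\mbox{minimize}}\quad F(x)\coloneqq f(x)+g(x).
\end{align}
Throughout, $f:\R^n\to\R$ is twice continuously differentiable and $m$-strongly convex, $\nabla f$ is Lipschitz continuous with constant $L_1$, and $g:\R^n\to(-\infty,\infty]$ is proper, closed, and convex. For many regularizers, a proximal step in a diagonal metric costs no more than a Euclidean one. The proximal diagonal Newton method (PDNM) of Yagishita and Nakayama \cite{YN} exploits this by using $D(x)\coloneqq\diag(\nabla^2f(x))$, the diagonal part of the Hessian at the current point, as its metric. Its rate is expressed by
\begin{align*}
\sigma\coloneqq\inf_{x,\,v\ne0,\,0\le\lambda\le1}\frac{v^\top\nabla^2f(x+\lambda v)v}{v^\top D(x)v},\qquad
\tau\coloneqq\sup_{x,\,v\ne0,\,0\le\lambda\le1}\frac{v^\top\nabla^2f(x+\lambda v)v}{v^\top D(x)v},\qquad
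\kappa\coloneqq\frac{\tau}{\sigma}.
\end{align*}
According to \cite[Theorem 2.4]{YN}, the objective gap after $t$ iterations is at most $(1-1/(\overline\eta\kappa))^t$ times the initial gap, where $\overline\eta\ge1$ accounts for backtracking. Thus $\mathcal{O}(\kappa\log(1/\varepsilon))$ iterations reduce the gap by a factor $\varepsilon$. Unlike $L_1/m$, the number $\kappa$ is unaffected by rescaling the variables.

It is natural to ask whether momentum improves the dependence on $\kappa$. If $f$ is quadratic, then $D(x)$ is constant and Nesterov's method in that metric replaces $\kappa$ by $\sqrt\kappa$. For general $f$ there is an obstacle. Acceleration uses one metric over many steps, whereas $\sigma$ and $\tau$ compare $D(x)$ with $\nabla^2f(y)$ only in the direction $y-x$. To our knowledge, no global bound in terms of $\kappa$ alone has improved on the linear dependence.

We give an accelerated PDNM whose complexity is
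\begin{align}\label{eq:intro}
\mathcal{O}\Big(\sqrt\kappa\,\min\big\{\sigma^{-1},\ \tau^{1/2},\ \tau^{1/4}\sigma^{-3/8}\big\}\log\frac1\varepsilon\Big),
\end{align}
which is always $\mathcal{O}(\kappa^{4/5}\log(1/\varepsilon))$. No assumption is added to those of \cite[Theorem 2.4]{YN}. The minimum in \eqref{eq:intro} cannot be dropped: for $\sigma\le\tau^{-7}$, we prove a lower bound that matches \eqref{eq:intro} up to a factor $\log\tau$. It applies to every method that combines diagonally scaled gradients, however the scalings are chosen.

After reviewing earlier work and fixing notation, we present the method and prove \eqref{eq:intro} in Section \ref{sec:method}. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:conclusion} lists what remains open. Two smoothing lemmas are proved in the appendix.

\subsection{Related works}
The closest result is \cite[Theorem 2.4]{YN}. Karimireddy, Stich, and Jaggi \cite{KSJ} had earlier proved unaccelerated linear rates for proximal Newton-type methods under a stability condition on the Hessian along segments, and they left acceleration with approximate Hessians open. Sharp contraction factors for one proximal gradient step are given by Taylor, Hendrickx, and Glineur \cite{THG} and, in scaled form, by Li and Yuan \cite{LY}. These factors lead to complexities that are linear in the condition number.

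Accelerated variable metric methods are analyzed in \cite{BPR,RC} under conditions that limit how the metric changes between iterations. Methods that learn a diagonal metric \cite{KPSH,Ty} are compared with a single metric that is valid on the whole space. Carmon et al.\ \cite{Ball} run an accelerated method in the metric of a frozen full Hessian, assuming that the Hessians in a ball are comparable in the semidefinite order. We borrow the idea of freezing the metric, but we have only the diagonal, and we must derive the comparison from $\sigma$ and $\tau$. Our inner loop is a form of FISTA \cite{BT}, and our restart rule is a variant of the doubling rules of \cite{AKL,Aujol}. The comparison is proved by integration by parts in the manner of Stein \cite{Stein}.

Our lower bound uses the zero-chain argument, as formalized by Carmon, Duchi, Hinder, and Sidford \cite{CDHS}. The hard function is built from Nesterov's tridiagonal quadratic \cite{Nes} and a smoothed maximum of shifted coordinates, an idea due to Nemirovski and Yudin \cite{NY} and Guzm\'an and Nemirovski \cite{GN}. The new task is to make the diagonal of its Hessian control the curvature along every line.

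\subsection{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$. The entrywise product of vectors is $u\circ v$, and $\preceq$ is the semidefinite order. For positive definite $A$, let $\prox_g^A(x)=\argmin_y\{g(y)+\frac12\|y-x\|_A^2\}$. The solution of \eqref{problem} is $x^*$, and $F^*=F(x^*)$. We set
\begin{align*}
H(x)\coloneqq\nabla^2f(x),\qquad \psi_x(v)\coloneqq f(x+v)-f(x)-\nabla f(x)^\top v.
\end{align*}
The function $\psi_x$ is convex and nonnegative. By homogeneity in $v$, the definitions of $\sigma$ and $\tau$ give
\begin{align}\label{eq:line}
\sigma\|v\|_{D(x)}^2\le v^\top H(x+sv)v\le\tau\|v\|_{D(x)}^2\qquad(x,v\in\R^n,\ s\in\R).
\end{align}
Taking $s=0$ and a coordinate vector $v=e_i$ shows that $\sigma\le1\le\tau$.

\begin{lemma}\label{lem:basic}
For all $x,y,v\in\R^n$,
\begin{align}
\psi_x(v)&\le\frac\tau2\|v\|_{D(x)}^2,\label{eq:upper}\\
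F(x)-F^*&\ge\frac\sigma2\|x-x^*\|_{D(x)}^2,\label{eq:growth}\\
\psi_y(v)&\le\psi_x(v)+2L_1\|x-y\|\|v\|.\label{eq:transfer}
\end{align}
\end{lemma}
\begin{proof}
Taylor's theorem and \eqref{eq:line} give \eqref{eq:upper}. Since $-\nabla f(x^*)\in\partial g(x^*)$, we have $F(x)-F^*\ge\psi_{x^*}(x-x^*)$. The right-hand side equals $\frac12\|x-x^*\|_{H(z)}^2$ for some $z$ between $x$ and $x^*$, so \eqref{eq:line} gives \eqref{eq:growth}. Finally, $\psi_y-\psi_x$ vanishes at $0$, and its gradient has norm at most $2L_1\|x-y\|$.
\end{proof}

We also use the standard proximal inequality, which follows from \cite[Lemma 1.1]{YN} with $\beta=1$ and the convexity of $f$. If $u=\prox_g^A(y-A^{-1}\nabla f(y))$ and $\psi_y(u-y)\le\frac12\|u-y\|_A^2$, then
\begin{align}\label{eq:prox}
F(u)\le F(z)+\frac12\|z-y\|_A^2-\frac12\|z-u\|_A^2\qquad(z\in\R^n).
\end{align}
The cost of freezing the metric is measured by
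\begin{align*}
\omega\coloneqq\sup_{x,\,y,\,v\ne0}\frac{v^\top H(y)v}{v^\top D(x)v}\in\Big[\tau,\frac{L_1}m\Big].
\end{align*}
In contrast with the definition of $\tau$, the direction $v$ is here unrelated to $y-x$.

\section{Accelerated Proximal Diagonal Newton Method}\label{sec:method}
Each outer iteration of Algorithm \ref{alg} evaluates the diagonal of the Hessian once and takes $N_t$ accelerated steps in that metric. The length $N_t$ is doubled when the observed decreases of $F$ fail to decay geometrically. The backtracking parameter $L$ is never reset.

\begin{algorithm}[H]
\caption{Accelerated PDNM}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\dom g$ and $\eta>1$. Set $L=1$ and $N_0=1$.
\FOR{$t=0,1,\dots$}
\STATE Set $D_t=D(x^t)$ and $u^0=z^0=x^t$.
\FOR{$k=0,\dots,N_t-1$}
\STATE Set $\theta_k=2/(k+2)$ and $y^k=(1-\theta_k)u^k+\theta_kz^k$.
\STATE Compute $u^{k+1}=\prox_g^{LD_t}\big(y^k-(LD_t)^{-1}\nabla f(y^k)\big)$.
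\WHILE{$\psi_{y^k}(u^{k+1}-y^k)>\frac L2\|u^{k+1}-y^k\|_{D_t}^2$}
\STATE Set $L\leftarrow\eta L$ and recompute $u^{k+1}$.
\ENDWHILE
\STATE Set $z^{k+1}=u^k+(u^{k+1}-u^k)/\theta_k$.
\ENDFOR
\STATE Let $x^{t+1}$ minimize $F$ over $\{u^0,\dots,u^{N_t}\}$, and set $\delta_t=F(x^t)-F(x^{t+1})$.
\STATE If $t\ge1$, $N_t=N_{t-1}$, and $\delta_t>\delta_{t-1}/2$, set $N_{t+1}=2N_t$. Otherwise set $N_{t+1}=N_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Delta_t\coloneqq F(x^t)-F^*$ and $K\coloneqq2\sqrt{\eta\omega/\sigma}$. We begin with the progress made in one outer iteration.

\begin{lemma}\label{lem:stage}
Over the whole run, $L$ is increased at most $1+\log_\eta\omega$ times, and $L\le\eta\omega$. For all $t\ge0$ and $\lambda\in[0,1]$,
\begin{align}\label{eq:stage}
\Delta_{t+1}\le\Big(1-\lambda+\frac{\lambda^2K^2}{N_t^2}\Big)\Delta_t.
\end{align}
\end{lemma}
\begin{proof}
A trial point is accepted whenever $L\ge\omega$, which proves the claims on $L$. Put $p=x^t+\lambda(x^*-x^t)$ and $a_k=F(u^k)-F(p)$. We show that
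\begin{align}\label{eq:fista}
F(x^{t+1})-F(p)\le\frac{2\eta\omega}{N_t^2}\|p-x^t\|_{D_t}^2.
\end{align}
This is clear if some $a_k\le0$, so suppose that all $a_k$ are positive. Let $L^{(k)}$ be the value of $L$ accepted at step $k$. By \eqref{eq:prox} with $z=(1-\theta_k)u^k+\theta_kp$ and the convexity of $F$,
\begin{align*}
\frac{a_{k+1}}{L^{(k)}\theta_k^2}\le\frac{(1-\theta_k)a_k}{L^{(k)}\theta_k^2}+\frac12\|p-z^k\|_{D_t}^2-\frac12\|p-z^{k+1}\|_{D_t}^2.
\end{align*}
We have $\theta_0=1$, $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, and $L^{(k)}\ge L^{(k-1)}$. Summation over $k$ therefore gives \eqref{eq:fista}. Now \eqref{eq:stage} follows from $F(p)-F^*\le(1-\lambda)\Delta_t$ and \eqref{eq:growth}.
\end{proof}

The main task is to bound $\omega$ in terms of $\sigma$ and $\tau$. We first compare the diagonals at two points. Let $\rho\coloneqq\min\{\tau,1/\sigma\}$.

\begin{lemma}\label{lem:diag}
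For all $x,y\in\R^n$, we have $D(y)\preceq\rho^2D(x)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:line} with $v=e_i$ at the base points $x$ and $x+se_i$. Both $D_{ii}(x+se_i)/D_{ii}(x)$ and its reciprocal lie in $[\sigma,\tau]$, so this ratio lies in $[1/\rho,\rho]$. The same holds with $y$ in place of $x$. Hence, by \eqref{eq:transfer}, for $s>0$,
\begin{align*}
\frac{s^2}{2\rho}D_{ii}(y)\le\psi_y(se_i)\le\frac{\rho s^2}2D_{ii}(x)+2L_1\|x-y\|s.
\end{align*}
Divide by $s^2$ and let $s\to\infty$.
\end{proof}

This gives $\omega\le\tau\rho^2$. When $\tau=1/\sigma$, however, it only yields $K=\mathcal{O}(\kappa)$, which is no better than the PDNM. To go further we average over random directions, because the diagonal of the Hessian governs the response of $f$ to independent perturbations of the coordinates. The next lemma is an averaged form of \eqref{eq:upper} that does not involve $\tau$.

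\begin{lemma}\label{lem:noise}
Let $w$ be a random vector with independent, centered, square-integrable coordinates. Then, for every $x$,
\begin{align*}
\E\psi_x(w)\le16\pi\sigma^{-3/2}\,\E\|w\|_{D(x)}^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent, each with density $\sqrt\sigma/(2\pi(\sigma+s^2))$ on $(-1,1)$ and with the remaining mass divided equally between $\pm1$. The density has mass less than $1/2$, so $\mu\coloneqq\E|\xi_i|\ge1/2$. For a nondecreasing $C^1$ function $\varphi$, symmetry gives
\begin{align}\label{eq:cauchy}
\E[\xi_i\varphi(\xi_i)]=\frac12\E\big[|\xi_i|\big(\varphi(|\xi_i|)-\varphi(-|\xi_i|)\big)\big]
\le\frac12\int_{-1}^1\varphi'(s)\,ds\le\frac\pi{\sqrt\sigma}\E[(\sigma+\xi_i^2)\varphi'(\xi_i)].
\end{align}
Fix $b\in\R^n$ and put $z=b\circ\xi$. Conditionally on the other coordinates, apply \eqref{eq:cauchy} to $\varphi(\xi_i)=b_i\partial_i\psi_x(z)$, whose derivative is $b_i^2D_{ii}(x+z)$. Summing over $i$ and using convexity, we get
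\begin{align*}
\E\psi_x(z)\le\E[z^\top\nabla\psi_x(z)]\le\frac\pi{\sqrt\sigma}\E\big[\sigma\|b\|_{D(x+z)}^2+\|z\|_{D(x+z)}^2\big].
\end{align*}
By Lemma \ref{lem:diag}, the first term in the bracket is at most $\sigma^{-1}\|b\|_{D(x)}^2$. By \eqref{eq:line} at the base point $x+z$, the second is at most $\sigma^{-1}z^\top H(x)z$. The off-diagonal terms of this form have mean zero, so its expectation is also at most $\sigma^{-1}\|b\|_{D(x)}^2$. Thus $\E\psi_x(b\circ\xi)\le2\pi\sigma^{-3/2}\|b\|_{D(x)}^2$.

Let $\zeta$ be the vector of signs of $\xi$. Since $\E[\xi\mid\zeta]=\mu\zeta$, Jensen's inequality with $b=a/\mu$ gives
\begin{align}\label{eq:signs}
\E\psi_x(a\circ\zeta)\le8\pi\sigma^{-3/2}\|a\|_{D(x)}^2\qquad(a\in\R^n).
\end{align}
Finally, let $w'$ be an independent copy of $w$. Then $\E\psi_x(w)\le\E\psi_x(w-w')$, and $w-w'$ has independent symmetric coordinates. Condition on their absolute values, apply \eqref{eq:signs}, and use $\E\|w-w'\|_{D(x)}^2=2\E\|w\|_{D(x)}^2$.
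\end{proof}

We can now compare the Hessian at one point with the diagonal at another.

\begin{theorem}\label{thm:omega}
It holds that $\omega\le\min\{\tau\rho^2,\ 5\tau^2,\ 100\,\tau^{3/2}\sigma^{-3/4}\}$.
\end{theorem}
\begin{proof}
The first bound follows from $H(y)\preceq\tau D(y)$ and Lemma \ref{lem:diag}. For the others, let $Z_1,\dots,Z_n$ be independent with the inverse gamma density $q(s)=4s^{-4}e^{-2/s}$ on $(0,\infty)$. They have mean $1$ and variance $1$. Since $(s^2q(s))'=2(1-s)q(s)$, integration by parts gives
\begin{align}\label{eq:stein}
\E[Z_i^2\varphi'(Z_i)]=2\E[(Z_i-1)\varphi(Z_i)]
\end{align}
for every $C^1$ function $\varphi$ with bounded derivative.

Fix $x,y,u\in\R^n$, and put $z=u\circ Z$ and $w=z-u$. The coordinates of $w$ are independent and centered, and $\E w_i^2=u_i^2$. For every $r>0$,
\begin{align}\label{eq:key}
u^\top H(y)u\le\E[z^\top H(y)z]\le\tau\E\|z\|_{D(y+z)}^2=2\tau\E[w^\top\nabla\psi_y(z)]\le\frac{2\tau}r\E\psi_y(z+rw).
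\end{align}
The first step is Jensen's inequality, and the second is \eqref{eq:line} at the base point $y+z$. The equality is \eqref{eq:stein} for $\varphi(Z_i)=u_i\partial_i\psi_y(z)$, summed over $i$. The last step holds because $\psi_y$ is convex and nonnegative.

Note that $z+rw=u+(1+r)w$. Suppose that a constant $c_r$ satisfies
\begin{align}\label{eq:cr}
\E\psi_x(u+(1+r)w)\le c_r\|u\|_{D(x)}^2\qquad\text{for all }x,u.
\end{align}
By \eqref{eq:transfer}, we may replace $\psi_y$ by $\psi_x$ at the end of \eqref{eq:key}, at the price of a term that is positively homogeneous of degree one in $u$. Replacing $u$ by $su$, dividing by $s^2$, and letting $s\to\infty$ removes that term. Hence $\omega\le2\tau c_r/r$.

By \eqref{eq:upper}, condition \eqref{eq:cr} holds for $r=1$ with $c_1=5\tau/2$. This proves $\omega\le5\tau^2$. Next, convexity gives
\begin{align*}
\psi_x(u+(1+r)w)\le\frac12\psi_x(2u)+\frac12\psi_x(2(1+r)w).
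\end{align*}
By \eqref{eq:upper} and Lemma \ref{lem:noise}, condition \eqref{eq:cr} therefore also holds with $c_r=\tau+32\pi(1+r)^2\sigma^{-3/2}$. Choose $r=\tau^{1/2}\sigma^{3/4}/20$. If $r\le1$, the third bound follows from the second. If $r>1$, then $c_r\le\tau+128\pi\tau/400\le5\tau/2$, and $\omega\le5\tau^2/r=100\,\tau^{3/2}\sigma^{-3/4}$.
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1$. Algorithm \ref{alg} produces a point $x^t$ with
\begin{align*}
\frac m2\|x^t-x^*\|^2\le F(x^t)-F^*\le\varepsilon\,(F(x^0)-F^*)
\end{align*}
after a total of at most $16\sqrt\eta\,\Lambda\,(5+\log_2(1/\varepsilon))$ inner iterations, where
\begin{align*}
\Lambda\coloneqq\sqrt{\frac\omega\sigma}\le\sqrt\kappa\,\min\big\{\rho,\ \sqrt{5\tau},\ 10\,\tau^{1/4}\sigma^{-3/8}\big\}\le\min\{\kappa,\ 8\kappa^{4/5}\}.
\end{align*}
Each inner iteration uses one gradient and one proximal mapping in a diagonal metric. Backtracking adds at most $1+\log_\eta(5\tau^2)$ proximal mappings in total.
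\end{theorem}
\begin{proof}
Let $\overline N$ be the power of two in $[2K,4K)$. If $N_{t-1}=N_t=\overline N$, then \eqref{eq:stage} with $\lambda=1$ gives $\Delta_t\le\Delta_{t-1}/4$. Hence $\delta_t\le\Delta_t\le\delta_{t-1}/3$, and no doubling occurs. Every $N_t$ therefore has the form $2^{-j}\overline N$ with an integer $j\ge0$.

Fix $j$. The indices $t$ with $N_t=2^{-j}\overline N$ and $\Delta_t>\varepsilon\Delta_0$ are consecutive; write them as $s,\dots,s+n_j-1$. For each of them, \eqref{eq:stage} with $\lambda=4^{-j}$ gives
\begin{align*}
\delta_t\ge\frac34\,4^{-j}\Delta_t>\frac34\,4^{-j}\varepsilon\Delta_0.
\end{align*}
If $n_j\ge2$, there is no doubling at $t=s+1,\dots,s+n_j-2$, so $\delta_{s+n_j-2}\le2^{2-n_j}\delta_s\le2^{2-n_j}\Delta_0$. Thus $n_j\le3+2j+\log_2(1/\varepsilon)$ in all cases. The number of inner iterations needed to reach $\Delta_t\le\varepsilon\Delta_0$ is at most
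\begin{align*}
\sum_{j\ge0}2^{-j}\overline Nn_j\le\overline N\Big(10+2\log_2\frac1\varepsilon\Big)\le8K\Big(5+\log_2\frac1\varepsilon\Big),
\end{align*}
and $K=2\sqrt\eta\,\Lambda$. The estimate of $\|x^t-x^*\|$ follows from strong convexity.

The first bound on $\Lambda$ is Theorem \ref{thm:omega}. For the second, use $\rho\le\sqrt\kappa$ and
\begin{align*}
\min\big\{\sqrt{5\tau},\,10\,\tau^{1/4}\sigma^{-3/8}\big\}\le\big(\sqrt{5\tau}\big)^{1/5}\big(10\,\tau^{1/4}\sigma^{-3/8}\big)^{4/5}\le8\kappa^{3/10}.
\end{align*}
The last assertion follows from Lemma \ref{lem:stage} and $\omega\le5\tau^2$.
\end{proof}

Theorem \ref{thm:main} lowers the exponent of $\kappa$ for every relation between $\sigma$ and $\tau$. In the balanced case $\tau=1/\sigma$, it gives $\Lambda\le\sqrt5\,\kappa^{3/4}$. If either $\tau$ or $1/\sigma$ is bounded, it gives $\Lambda=\mathcal{O}(\sqrt\kappa)$. For quadratic $f$ we have $\omega=\tau$, and the classical value $\Lambda=\sqrt\kappa$ is recovered. The proof also shows that the diagonal of the Hessian is evaluated only $\sum_jn_j=\mathcal{O}(\log K\,\log(K/\varepsilon))$ times.

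\section{A lower bound for methods with diagonal metrics}\label{sec:lower}
In this section $g=0$. We call $\{x^t\}$ a \emph{diagonal span sequence} for $f$ if
\begin{align*}
x^0=0,\qquad x^{t+1}=\sum_{s=0}^tA_{t,s}\nabla f(x^s)\quad\text{for some diagonal matrices }A_{t,s}.
\end{align*}
The matrices may be random and may depend on $f$ in any way. These are the zero-respecting sequences of \cite{CDHS} for a gradient oracle. When started at the origin, the PDNM, its nonmonotone variant in \cite{YN}, FISTA with arbitrary diagonal metrics, and Algorithm \ref{alg} are all covered: the points at which they evaluate gradients, followed by their output, form such a sequence. We write $\sigma(f)$ and $\tau(f)$ to indicate the function.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $\tau_0>1$ with the following property. Let $\overline\tau\ge\tau_0$, $0<\overline\sigma\le\overline\tau^{-7}$, and $0<\varepsilon\le1/900$. Then there are $n$ and a strongly convex $C^2$ function $f:\R^n\to\R$ with Lipschitz gradient, $\sigma(f)\ge\overline\sigma$, and $\tau(f)\le\overline\tau$, such that every diagonal span sequence satisfies
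\begin{align*}
f(x^t)-\min f>\varepsilon\,(f(0)-\min f)\qquad\text{for all }t<\frac c{\log\overline\tau}\cdot\frac{\overline\tau}{\sqrt{\overline\sigma}}\log\frac1\varepsilon.
\end{align*}
\end{theorem}

The variables of the hard function are divided into blocks, and each gradient reveals only one new block. This is enforced by a smoothed maximum of the negated block averages, which has large curvature near ties. To keep $\tau$ small, we raise the diagonal of the Hessian on the blocks where a line can reach such a tie cheaply. This is done by adding curvature orthogonal to the block averages. To keep $\sigma$ large, the diagonal is raised on only a small fraction of the blocks at each point.

\subsection{Construction}
Let $h\ge2$ be an integer, and put $W=2^h$, $p=2h$, and $B=W^3$. Let $T\ge W^{9/2}$ be a multiple of $W^3$. A vector $x\in\R^{TB}$ is divided into $T$ \emph{blocks} $x_{[i]}\in\R^B$. Consecutive blocks form \emph{cells} of $W$ blocks, and consecutive cells form \emph{groups} of $W^2$ cells. The restrictions of $x$ to a cell $k$ and to a group $J$ are $x_k$ and $x_J$. Put $\bar x_i=\mathbf1^\top x_{[i]}/\sqrt B$, and let $x^\perp$ be the component of $x$ orthogonal to the vectors that are constant on each block. Then $\|x\|^2=\|\bar x\|^2+\|x^\perp\|^2$. The letter $C$ denotes absolute constants.

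We use the smoothed maxima $S$ and $\Gamma$ of Lemmas \ref{lem:S} and \ref{lem:Gamma}. Let $\Psi$ be the convex $C^2$ function with $\Psi(0)=0$ and $\Psi'(s)=s_+^2/(1+s_+)$. For a vector $x$ on one cell, with its blocks numbered $1,\dots,W$, define
\begin{gather*}
\cN(x)=\Big(W^p+\sum_{i=1}^W\|x_{[i]}\|^p\Big)^{1/p},\qquad
\cR(x)=\sqrt{\cN(x)^2+\|x^\perp\|^2},\qquad
\cE(x)=\sqrt{W^2+\|x^\perp\|^2},\\
G(x)=\Gamma\Big(\bar x,\frac{\cR(x)}{4hW}\Big),\qquad
P(x)=\Psi\big(\cN(x)-4\bar x_1-W\big)+\frac12\|x_{[1]}^\perp\|^2.
\end{gather*}
For a vector $x$ on one group, with its cells numbered $1,\dots,W^2$, define
\begin{align*}
U(x)=W\,S\Big(\big(G(x_k)/W-2k\big)_{k\in[W^2]}\Big)+\sum_{k=1}^{W^2}\big(\cE(x_k)-W\big).
\end{align*}
Finally, on $\R^{TB}$ and with $\gamma=W/(24T)^2$, define
\begin{align*}
\Phi(x)&=W^3\,S\Big(\big(U(x_J)/W^3-4J\big)_{J\in[T/W^3]}\Big),\\
q(x)&=\frac1{2W}\|x^\perp\|^2+\frac12\sum_{i=1}^{T-1}(\bar x_i-\bar x_{i+1})^2+\frac\gamma2\|\bar x\|^2,\\
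f_0(x)&=W\Phi(x)+\sum_{\text{cells }k}P(x_k)+q(x).
\end{align*}
All of these functions are $C^2$. They are convex because $S$ and $\Psi$ are nondecreasing and $\Gamma$ is nondecreasing in its last argument. The term $q$ makes $f_0$ strongly convex.

\begin{lemma}\label{lem:chain}
The function $f_0$ has the following properties.
\begin{enumerate}[(i)]
\item If $x$ vanishes on the blocks $i,\dots,T$, then $\nabla f_0(x)$ vanishes on the blocks $i+1,\dots,T$. Moreover, $\nabla f_0(0)^\top v=-W\bar v_1$ for all $v$.
\item For all $x$ and $i$, we have $f_0(x)\ge-W(\bar x_i+8T)$ and $f_0(x)\ge-296WT$.
\item We have $f_0(0)\le0$. If $\hat x^\perp=0$ and all block components $\mathbf1^\top\hat x_{[i]}/\sqrt B$ equal $24T$, then $f_0(\hat x)\le-11WT$.
\end{enumerate}
\end{lemma}
\begin{proof}
If block $i$ lies in cell $k$ of group $J$, then Lemmas \ref{lem:S} and \ref{lem:Gamma} give
\begin{align}\label{eq:values}
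G(x_k)\ge-\bar x_i,\qquad U(x_J)\ge-\bar x_i-3W^3,\qquad\Phi(x)\ge-\bar x_i-8T.
\end{align}
They also give $G(0)\le W/4$, $U(0)\le0$, and $\Phi(0)\le0$.

(i) Here $G(x_k)\ge0$ and $U(x_J)\ge-3W^3$, while all later cells and groups are zero. In $U(x_J)$, the argument of $S$ for a later cell is at least $1$ below that for cell $k$. In $\Phi$, the argument for a later group is at least $1$ below that for group $J$. The corresponding partial derivatives of $S$ vanish. Within cell $k$ we apply Lemma \ref{lem:Gamma}(iii). The gradients of $\cN$, $\cR$, and $\cE$ vanish on zero blocks, $\nabla P(0)=0$, and $q$ couples only adjacent blocks. This proves the first claim. At $x=0$, only $W\Phi$ contributes to the gradient, and $-\nabla\Phi(0)^\top v$ is a convex combination of the $\bar v_j$. By the first claim, all the weight is on $\bar v_1$.

(ii) The first bound follows from \eqref{eq:values}. If $a$ is the average of the $\bar x_i$, then $f_0(x)\ge-W(a+8T)+\gamma Ta^2/2\ge-296WT$.

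(iii) We have $f_0(0)=W\Phi(0)\le0$. On each cell of $\hat x$, we have $\cR=\cN\le W+48T$. Hence $P=0$ and $G\le-24T+\cR/4\le W/4-12T$. It follows that $f_0(\hat x)\le W^2/4-12WT+WT/2\le-11WT$.
\end{proof}

\subsection{Curvature estimates and proof of the lower bound}

\begin{lemma}\label{lem:class}
The Hessian of $f_0$ is bounded, $\tau(f_0)\le ChW$, and $\sigma(f_0)\ge W^2/(CT^2)$.
\end{lemma}
\begin{proof}
In this proof $H$ and $D$ refer to $f_0$, and primes on functions of a vector denote derivatives along a direction $v$. Let $\alpha(x)=(\alpha_J(x))_J$ be the gradient of $S$ at the argument that defines $\Phi(x)$; it is a probability vector. On a cell, put $\nu_i(x)=(\|x_{[i]}\|/\cN(x))^{p-2}\le1$. For a coordinate $j$ of block $i$,
\begin{align}\label{eq:nu}
\partial_j\cN=\frac{\nu_i\,e_j^\top x}{\cN},\qquad\partial_{jj}\frac{\cN^2}2\ge\nu_i,\qquad\sum_{i=1}^W\nu_i\le W^{2/p}=2.
\end{align}
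The second relation holds because $\nu_i$ is nondecreasing in $|e_j^\top x|$, and the third is H\"older's inequality.

\emph{Step 1: an upper bound on the Hessian.}
The functions $\cN$ and $\cE$ are $1$-Lipschitz and lie between $W$ and $\cR$, and $\cR$ is $\sqrt2$-Lipschitz. Hence $G$ is $2$-Lipschitz and $U$ is $2W$-Lipschitz. Since $\nabla S$ is $2$-Lipschitz,
\begin{align}\label{eq:alpha}
\|\alpha(x+v)-\alpha(x)\|\le4\|v\|/W^2.
\end{align}
Differentiating $\cN^p$, $\cR^2$, and $\cE^2$ twice gives
\begin{align*}
\cN''\le(p-1)\|v\|^2/\cN,\qquad\cR''\le(p+1)\|v\|^2/W,\qquad\cE''\le\|v\|^2/W.
\end{align*}
Since $\Psi''\le1$ and $\Psi'(\cN-4\bar x_1-W)\le5\cN$, we have $P''\le Ch\|v\|^2$. By Lemma \ref{lem:Gamma},
\begin{align*}
G''\le\frac{128hW}{\cR}\|\bar v\|_\infty^2+\frac{4h}{\cR}(\cR')^2+\frac14\cR''\le\frac{128hW}{\cR}\|\bar v\|_\infty^2+\frac{Ch}W\|v\|^2.
\end{align*}
In $U''$ and in $\Phi''$, the term containing $\nabla^2S$ is at most $8\|v\|^2/W$. The chain rule now gives, for all $y$ and $v$,
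\begin{align}\label{eq:hess}
v^\top H(y)v\le Ch\|v\|^2+128hW\sum_J\alpha_J(y)\max_{k\in J}\chi_k,\qquad\chi_k\coloneqq\frac{W\|\overline{v_k}\|_\infty^2}{\cR(y_k)},
\end{align}
where $\overline{v_k}$ collects the $\bar v_i$ of cell $k$. In particular, $H(y)\preceq ChW\,I$.

\emph{Step 2: lower bounds on the diagonal.}
Fix $x$ and $y=x+v$, and fix a cell $k$ in a group $J$. Let $d_k$ be the $D(x)$-norm of the part of $v$ on that cell. Every summand of $f_0$ is convex, so each gives a lower bound on $D(x)$. From $q$ we get
\begin{align}\label{eq:floor}
D(x)\succeq\frac1{2W}I.
\end{align}
Next, $\nabla^2(W\Phi)(x)$ dominates $W\alpha_J(x)\nabla^2\cE(x_k)$, extended by zero. The diagonal entries of $\nabla^2\cE$ are $(1-1/B-(e_j^\top x^\perp)^2/\cE^2)/\cE$. They are at least $1/(4\cE)$, except possibly at one coordinate of the cell. Let $\tilde v$ be $v_k$ with that coordinate set to zero. Then
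\begin{align}\label{eq:payE}
d_k^2\ge\frac{W\alpha_J(x)\|\tilde v\|^2}{4\cE(x_k)}.
\end{align}
Finally, we claim that the term $P$ gives
\begin{align}\label{eq:payP}
\cN(x_k)\le10\cN(y_k)+12d_k.
\end{align}
To see this, number the blocks of the cell from $1$ to $W$. On the first block, the diagonal entries of $D(x)$ are at least $1/2$. If $\cN(x_k)<8|\bar x_1|+2W$, then \eqref{eq:payP} follows from $|\bar x_1|\le\cN(y_k)+\|v_{[1]}\|\le\cN(y_k)+\sqrt2d_k$. Otherwise, the argument of $\Psi$ is at least $\cN(x_k)/2\ge1$, so $\Psi'\ge\cN(x_k)/4$ and $\Psi''\ge1/4$ there. By \eqref{eq:nu}, the diagonal entries of $D(x)$ on each block $i\ge2$ are then at least $\nu_i/4$, and this also holds for $i=1$. Convexity and the Cauchy--Schwarz inequality give
\begin{align*}
\cN(x_k)-\cN(y_k)\le\sum_i\nu_i\frac{\|x_{[i]}\|}{\cN(x_k)}\|v_{[i]}\|\le\Big(\sum_i\nu_i\|v_{[i]}\|^2\Big)^{1/2}\le2d_k.
\end{align*}
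This proves \eqref{eq:payP}.

\emph{Step 3: the bound on $\tau$.}
In the setting of Step 2, we show that
\begin{align}\label{eq:cell}
\alpha_J(y)\chi_k\le576d_k^2+22W|\alpha_J(y)-\alpha_J(x)|\,\|v_k\|.
\end{align}
Put $r=\cR(y_k)$, $a=\|\overline{v_k}\|_\infty$, and $b=\max_{i\in k}\|v_{[i]}\|$. By \eqref{eq:payP},
\begin{align*}
a\le b\le\cN(x_k)+\cN(y_k)\le11r+12d_k.
\end{align*}
If $a\le24d_k$, then $\chi_k\le a^2\le576d_k^2$, and \eqref{eq:cell} holds. Suppose that $a>24d_k$. Then $a\le b\le22r$, and so $\chi_k\le22W\|v_k\|$. By \eqref{eq:floor}, $\|v_k\|/\sqrt B\le d_k\le a/2$. Since $a\le\|\tilde v\|+\|v_k\|/\sqrt B$, it follows that $\|\tilde v\|\ge a/2$. Moreover, $\cE(x_k)\le r+\|v_k\|\le23r+\|\tilde v\|$. The function $s^2/(23r+s)$ is increasing for $s\ge0$, and hence
\begin{align*}
\frac{\|\tilde v\|^2}{\cE(x_k)}\ge\frac{(a/2)^2}{23r+a/2}\ge\frac{a^2}{136r}.
\end{align*}
Thus \eqref{eq:payE} gives $\alpha_J(x)\chi_k\le544d_k^2$. Together with $\chi_k\le22W\|v_k\|$, this proves \eqref{eq:cell}.

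Choose a maximizing cell in each group and sum \eqref{eq:cell}. By \eqref{eq:alpha} and the Cauchy--Schwarz inequality, the sum in \eqref{eq:hess} is at most $576\|v\|_{D(x)}^2+88\|v\|^2/W$. In view of \eqref{eq:floor}, we obtain $v^\top H(x+v)v\le ChW\|v\|_{D(x)}^2$ for all $x$ and $v$. Homogeneity and continuity give $\tau(f_0)\le ChW$.

\emph{Step 4: the bound on $\sigma$.}
Let block $i$ lie in group $J$, and let $\iota_i$ be $1$ if it is the first block of its cell and $0$ otherwise. Take a unit vector $\zeta$ supported on this block and orthogonal to $\mathbf1$ and $x_{[i]}$. Along $\zeta$, the vector $\bar x$ is constant. At $x$, the first derivatives of $\cN,\cR,\cE$ vanish, and their second derivatives are $\nu_i/\cN$, $(\nu_i+1)/\cR$, and $1/\cE$. Therefore
\begin{align*}
\zeta^\top H(x)\zeta\le\frac32\alpha_J(x)+5\nu_i+\iota_i+\frac1W.
\end{align*}
These vectors $\zeta$ span a space of dimension at least $B-2$, and $H(x)\preceq ChW\,I$. Taking the trace over the block, we see that the average $\overline D_i$ of its diagonal entries satisfies
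\begin{align*}
\overline D_i\le\frac32\alpha_J(x)+5\nu_i+\iota_i+\frac CW.
\end{align*}
For any $v$ and any interval $\mathcal I$ of $\ell$ consecutive blocks, comparison with the smallest $|\bar v_i|$ in $\mathcal I$ gives
\begin{align}\label{eq:sobolev}
\max_{i\in\mathcal I}\bar v_i^2\le\frac2\ell\sum_{i\in\mathcal I}\bar v_i^2+2\ell\sum_{i,i+1\in\mathcal I}(\bar v_i-\bar v_{i+1})^2.
\end{align}
The weights $5\nu_i+\iota_i$ sum to at most $11$ on each cell; for them we use \eqref{eq:sobolev} on that cell. The weights $\alpha_J(x)$ sum to $W^3$ over all blocks; for them we use \eqref{eq:sobolev} on an interval of length $W^4\le T$ that contains a largest $|\bar v_i|$. Consequently,
\begin{align*}
\|v\|_{D(x)}^2&\le2\sum_i\overline D_i\bar v_i^2+ChW\|v^\perp\|^2\\
&\le C\Big(\frac{\|\bar v\|^2}W+W^7\sum_i(\bar v_i-\bar v_{i+1})^2+W^2\|v^\perp\|^2\Big)\le\frac{CT^2}{W^2}\,q(v),
\end{align*}
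where the last step uses $T^2\ge W^9$. Since $v^\top H(y)v\ge2q(v)$ for every $y$, the bound on $\sigma(f_0)$ follows.
\end{proof}

The function $f_0$ already forces $T$ steps for constant accuracy. To obtain the factor $\log(1/\varepsilon)$, we join scaled copies of it.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $Q=\lfloor\log_{900}(1/\varepsilon)\rfloor\ge1$ and $\lambda=1/30$. Write $x\in\R^{QTB}$ as $(z^0,\lambda z^1,\dots,\lambda^{Q-1}z^{Q-1})$, and define
\begin{align*}
f(x)=\sum_{l=0}^{Q-1}\lambda^{2l}f_0(z^l)+\sum_{l=1}^{Q-1}\lambda^{2l}b_l,\qquad
b_l=WT\,S\Big(\frac{\bar z^l_1}T,\ \frac{26\bar z^{l-1}_T}T-1\Big).
\end{align*}
The first sum has the same $\sigma$ and $\tau$ as $f_0$. The second is convex, and its Hessian in $x$ is at most $(2W/T)I\preceq(2/W)I$. By \eqref{eq:floor}, adding it multiplies each diagonal entry by a factor in $[1,5]$ and increases $\tau$ by at most $4$. Hence $f$ is strongly convex and $C^2$ with bounded Hessian, and for an absolute constant $C_0\ge1$,
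\begin{align*}
\tau(f)\le C_0hW,\qquad\sigma(f)\ge W^2/(C_0T^2).
\end{align*}

Suppose that $x$ vanishes from some block of copy $l$ onward. For $j>l$, the arguments of $S$ in $b_j$ are $(0,-1)$, where $\nabla S=(1,0)$. So $b_j$ contributes no gradient to copy $j-1$, and by Lemma \ref{lem:chain}(i) its gradient on copy $j$ cancels that of $f_0(z^j)$. Applying Lemma \ref{lem:chain}(i) to copy $l$, we see that $\nabla f(x)$ vanishes after that block. By induction, $x^t$ is supported on the first $t$ blocks. In particular, its last block is zero for $t<QT$.

Take any $x$ whose last block is zero, and let $l$ be the smallest index with $\bar z^l_T<T$. Replace $z^l$ by the vector $\hat x$ of Lemma \ref{lem:chain}(iii), and replace all later copies by zero. The terms of $f$ change as follows.
\begin{itemize}
\item By Lemma \ref{lem:chain}, $f_0(z^l)$ drops from at least $-9WT$ to at most $-11WT$.
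\item If $l\ge1$, then $b_l$ does not increase. Its second argument is at least $25$ and its new first argument is $24$, at which $S$ is minimal in the first argument.
\item For $j>l$, the old value of $f_0(z^j)+b_j$ is at least $-W(\bar z^j_1+8T)+W\bar z^j_1-WT=-9WT$. The new value is at most $623WT$ for $j=l+1$ and at most $0$ for larger $j$.
\end{itemize}
Therefore
\begin{align*}
f(x)-\min f\ge\lambda^{2l}WT\Big(2-623\lambda^2-\frac{9\lambda^2}{1-\lambda^2}\Big)\ge900^{1-Q}WT\ge900\,\varepsilon WT.
\end{align*}
On the other hand, $f(0)\le0$. Lemma \ref{lem:chain}(ii) and the bound $f_0(z^j)+b_j\ge-9WT$ give $\min f\ge-297WT$. Thus $f(x^t)-\min f>\varepsilon(f(0)-\min f)$ for all $t<QT$.

It remains to choose the parameters. Put $\tau_0=8C_0$, and let $h\ge2$ be the largest integer with $C_0h2^h\le\overline\tau$. Then $W\ge\overline\tau/(C\log\overline\tau)$. Let $T$ be the largest multiple of $W^3$ not exceeding $T_0\coloneqq W/\sqrt{C_0\overline\sigma}$. Since $\overline\sigma\le\overline\tau^{-7}\le(2C_0W)^{-7}$, we have $T_0\ge2W^{9/2}$, and so $T\ge T_0/2\ge W^{9/2}$. With these choices, $\tau(f)\le\overline\tau$, $\sigma(f)\ge\overline\sigma$, and $QT\ge c\,\overline\tau\log(1/\varepsilon)/(\sqrt{\overline\sigma}\log\overline\tau)$.
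\end{proof}

Theorem \ref{thm:main} gives $\Lambda\le\sqrt5\,\tau/\sqrt\sigma$. In the range of Theorem \ref{thm:lower}, Algorithm \ref{alg} is therefore optimal among diagonal span methods up to a factor $\mathcal{O}(\log\tau)$. The choice $\overline\sigma=\overline\tau^{-7}$ shows that, on the functions with $\tau/\sigma\le\kappa$, these methods need $\Omega(\kappa^{9/16}\log(1/\varepsilon)/\log\kappa)$ gradients.

\section{Concluding remarks}\label{sec:conclusion}
Under the assumptions of \cite[Theorem 2.4]{YN}, adding momentum and restarts to the PDNM reduces the complexity bound from $\mathcal{O}(\kappa\log(1/\varepsilon))$ to $\mathcal{O}(\kappa^{4/5}\log(1/\varepsilon))$. The finer bound $\mathcal{O}((\tau/\sqrt\sigma)\log(1/\varepsilon))$ is nearly optimal when $\sigma\le\tau^{-7}$. We have not determined the complexity for all pairs $(\sigma,\tau)$: in terms of $\kappa$ alone, our results place the optimal exponent for diagonal span methods between $9/16$ and $4/5$. The lower bound does not cover methods that move coordinates on which all previous gradients vanish. The practical performance of Algorithm \ref{alg} and the case of nonconvex $g$ are not addressed here.

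\appendix
\section{Lemmas}
The two smoothed maxima used in Section \ref{sec:lower} are constructed here. For $u\in\R^d$, let
\begin{align*}
S(u)\coloneqq\min_{\theta\in\R}\Big\{\theta+\frac13\sum_{i=1}^d(u_i-\theta)_+^3\Big\}.
\end{align*}

\begin{lemma}\label{lem:S}
The function $S$ is convex and $C^2$, and $S(u+s\mathbf1)=S(u)+s$. Its gradient is a probability vector, and $\partial_iS(u)=0$ whenever $u_i\le\max_ju_j-1$. Moreover,
\begin{align*}
\nabla^2S\preceq2I,\qquad-1\le S(u)-\max_ju_j\le0,\qquad-1\le S(u)-\nabla S(u)^\top u\le0.
\end{align*}
\end{lemma}
\begin{proof}
Convexity follows by partial minimization, and the translation rule follows by shifting $\theta$. Put $r_i=(u_i-\theta)_+$. The minimizer $\theta$ is the unique solution of $\sum_ir_i^2=1$. It satisfies $\max_ju_j-1\le\theta<\max_ju_j$, and it is a $C^1$ function of $u$ by the implicit function theorem. Hence $\partial_iS=r_i^2$, which is $C^1$, and
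\begin{align*}
v^\top\nabla^2S(u)v=2\sum_ir_iv_i^2-\frac{2(\sum_ir_iv_i)^2}{\sum_ir_i}\le2\|v\|^2.
\end{align*}
We have $S(u)\ge\theta\ge\max_ju_j-1$, while the trial value $\max_ju_j$ for $\theta$ gives the upper bound. Finally, $S(u)-\nabla S(u)^\top u=-\frac23\sum_ir_i^3\in[-1,0]$.
\end{proof}

The second function smooths ties between distant parts of a binary tree more strongly than ties between nearby leaves. This keeps its curvature in the smoothing parameter small.

\begin{lemma}\label{lem:Gamma}
Let $W=2^h$. There is a convex $C^2$ function $\Gamma:\R^W\times(0,\infty)\to\R$ such that
\begin{enumerate}[(i)]
\item $0\le\Gamma(a,\mu)-\max_i(-a_i)\le hW\mu$;
\item $-\nabla_a\Gamma$ is a probability vector, and $0\le\partial_\mu\Gamma\le hW$;
\item if $a_i=\dots=a_W=0$, then $\partial\Gamma(a,\mu)/\partial a_j=0$ for all $j>i$;
\item the second derivative of $\Gamma$ at $(a,\mu)$ along $(b,\beta)$ is at most $(32\|b\|_\infty^2+16h^2W\beta^2)/\mu$.
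\end{enumerate}
\end{lemma}
\begin{proof}
For $s,t\in\R$ and $\nu>0$, let $M(s,t,\nu)=\nu S(s/\nu,t/\nu)+\nu$. This is the sum of a perspective function and a linear function, so it is jointly convex. By Lemma \ref{lem:S}, it is $C^2$, $0\le M-\max\{s,t\}\le\nu$, and $0\le\partial_\nu M\le1$. The pair $(\partial_sM,\partial_tM)$ is a probability vector, and $\partial_tM=0$ if $t\le s-\nu$. We can write $M=t+\nu+\nu\varphi((s-t)/\nu)$, where $\varphi=S(\cdot,0)$ satisfies $\varphi''\le2$ and $\varphi''=0$ outside $[-1,1]$. Hence the second derivative of $M$ along $(\dot s,\dot t,\dot\nu)$ is at most
\begin{align}\label{eq:M}
\frac2\nu\big(|\dot s-\dot t|+|\dot\nu|\big)^2.
\end{align}

Put $c_l=l2^l$, so that $c_{l+1}=2c_l+2^{l+1}$. Let $\Gamma_0(a,\mu)=-a$, and for $a',a''\in\R^{2^l}$ let
\begin{align*}
\Gamma_{l+1}((a',a''),\mu)=M\big(\Gamma_l(a',\mu)+(c_l+2^l)\mu,\ \Gamma_l(a'',\mu),\ 2^l\mu\big).
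\end{align*}
We take $\Gamma=\Gamma_h$. By induction, $\Gamma_l$ is convex and $C^2$ and satisfies (i) and (ii) with $c_l$ in place of $hW$.

We prove (iii) by induction as well. If $i$ belongs to the second half, apply the induction hypothesis to $a''$. If $i$ belongs to the first half, then the last entry of $a'$ is zero and $a''=0$. By (i), $\Gamma_l(a',\mu)\ge0$ and $\Gamma_l(a'',\mu)\le c_l\mu$. Thus $\partial_tM=0$, and the induction hypothesis for $a'$ completes the step.

For (iv), let $k_l$ be the largest second derivative along $(b,\beta)$ among the copies of $\Gamma_l$ that occur in $\Gamma_h$. Then $k_0=0$. By the chain rule, \eqref{eq:M}, and (ii),
\begin{align*}
k_{l+1}\le k_l+\frac2{2^l\mu}\big(2\|b\|_\infty+c_{l+1}|\beta|\big)^2\le k_l+\frac{16}\mu\big(2^{-l}\|b\|_\infty^2+(l+1)^22^l\beta^2\big).
\end{align*}
Summation over $0\le l<h$ proves (iv).
\end{proof}

\begin{thebibliography}{99}
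\bibitem{AKL} T.~Alamo, P.~Krupa, and D.~Limon. Restart FISTA with global linear convergence. arXiv:1906.09126, 2019.
\bibitem{Aujol} J.-F.~Aujol, L.~Calatroni, C.~Dossal, H.~Labarri\`ere, and A.~Rondepierre. Parameter-free FISTA by adaptive restart and backtracking. arXiv:2307.14323, 2023.
\bibitem{BT} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.
\bibitem{BPR} S.~Bonettini, F.~Porta, and V.~Ruggiero. A variable metric forward--backward method with extrapolation. arXiv:1506.02900, 2015.
\bibitem{CDHS} Y.~Carmon, J.~C.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{Ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T.~Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.
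\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31(1):1--14, 2015.
\bibitem{KSJ} S.~P.~Karimireddy, S.~U.~Stich, and M.~Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
\bibitem{KPSH} F.~Kunstner, V.~S.~Portella, M.~Schmidt, and N.~Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. In \emph{Advances in Neural Information Processing Systems}, 2023.
\bibitem{LY} X.~Li and Y.-x.~Yuan. Error bounds for diagonal metric updates from secant information. arXiv:2612.36227, 2026.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
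\bibitem{RC} S.~Rebegoldi and L.~Calatroni. Scaled, inexact and adaptive generalized FISTA for strongly convex optimization. arXiv:2101.03915, 2021.
\bibitem{Stein} C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx, and F.~Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. arXiv:1705.04398, 2017.
\bibitem{Ty} A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
\bibitem{YN} S.~Yagishita and S.~Nakayama. Proximal diagonal Newton methods for composite optimization problems. arXiv:2310.06789, 2023.
\end{thebibliography}

\end{document}
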